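\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\mods}{\ \mathrm{mod}^*\ }

\begin{document}
\title{Decoding Lifted Affine-Invariant Codes\\ Far Beyond Their Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
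\maketitle

\begin{abstract}
The lift of a Reed-Solomon code of rate $1-\delta$ to $m$ variables has relative distance at most $2\delta$. This work shows that, for large $m$ and over every finite field, it can be decoded in polynomial time from random errors of rate $\frac1{10}\delta^{(2+o(1))/\log_2m}$. The same holds for the lift of every proper linear affine-invariant code on a space of fixed dimension, with $\delta$ a designed-distance parameter. For lifted Reed-Solomon codes in fixed characteristic, the exponent is asymptotically optimal among translation-invariant error-locating pairs spanned by monomials. Further, these codes are efficiently decodable on the $q$-ary symmetric channel with error probability $1-\alpha$ once $q\ge C/\alpha$ and $m\ge C\delta^{-2}\alpha^{-4}$, where $C$ is an absolute constant. For prime $q$ the factor $\delta^{-2}$ can be dropped.
\end{abstract}

\section{Introduction}
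A function on $\F_Q^m$ belongs to the lift of an affine-invariant base code if its restrictions to all affine subspaces of a given dimension are base codewords~\cite{GKS}. This class contains the lifted Reed-Solomon (RS) codes and the Euclidean-geometry LDPC codes~\cite{KLF}, and it combines locality with rates close to one. The price is a small minimum distance. If the base code is an RS code of rate $1-\delta$, the lift has relative distance at most $2\delta$, while its redundancy can be far larger than $\delta$. It is natural to ask whether an efficient decoder can use this redundancy against random errors.

The known decoders are tied to the distance. Holzbaur and Polyanskii~\cite{HP} decode up to half of a lower bound on it, and Guo and Kopparty~\cite{GK} list-decode lifted RS codes up to the Johnson radius. The recent list decoders for RS codes over large prime fields~\cite{BCPZZ,Jer} approach the distance but do not pass it. For a \emph{fixed} base code and $m\to\infty$, hence at vanishing rate, a majority vote over lines corrects a fraction $\frac{q-1}{q}-\varepsilon$ of random errors~\cite[Theorem~2]{HP}. However, at error rate $\eta$ the advantage of a single vote is at most $e^{-\eta(Q-1)}$. For length $n=Q^m$, that analysis therefore requires $\eta=O(Q^{-1}\log n)$. We know of no efficient decoder for high-rate lifts that was shown to exceed their distance by a polynomial factor.

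In Section~\ref{sec:main} we give such a decoder. For a proper linear base code on a space of fixed dimension, and for large $m$, it corrects random errors of rate
\[
\tfrac1{10}\,\delta^{\gamma},\qquad \gamma=\frac{2+o(1)}{\log_2m},
\]
uniformly over all fields (Corollary~\ref{cor:main}). Here $\delta$ is the designed distance of Definition~\ref{def:delta}. Only the error positions are random, and the error values may be adversarial. No decoder for the base code is needed, and the running time is $n^{1+3/\log_2m}\,\mathrm{poly}(\log n)$. In Section~\ref{sec:high} we turn to error rates close to one over large alphabets. For base codes of length a large prime $Q$, the required number of variables does not depend on $Q$, whereas the analysis in~\cite{HP} needs $m=\Omega(Q/\log Q)$. In Section~\ref{sec:limits} we show that the exponent $\gamma$ cannot be improved by any translation-invariant error-locating pair spanned by monomials.

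Error-locating pairs are due to Pellikaan~\cite{Pel} and Duursma and K\"otter~\cite{DK}. Saptharishi, Shpilka and Volk~\cite{SSV}, building on~\cite{ASW}, used them to decode Reed-Muller (RM) codes from random errors beyond the distance. Their locators are polynomials of low total degree, which do not suit high-rate lifts, since these contain monomials of very large degree. We show instead that a lift lies in a \emph{sum of few Frobenius twists} of an RM code of degree at most $\sqrt m\,Q$, and we construct locators that serve all the twists at once. Each twist costs a factor of about two in the error rate, and about $2\log(1/\delta)/\log m$ twists suffice. Twisted degrees are classical in the study of geometric codes~\cite{Ham,BS}, and for parity-check base codes Lemma~\ref{lem:structure} is essentially contained in that theory. Voting over a spread follows~\cite{HP} (see also the boosting in~\cite{AS}), and Section~\ref{sec:high} uses Sudan's interpolation~\cite{Sud}.

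The results are already new for lifts of the single parity-check (SPC) code on $\F_Q$ (Corollary~\ref{cor:spc}). For large fixed $m$, these codes have rate tending to one and distance at most $2n^{1-1/m}$, and they correct $\Omega(n^{1-\gamma/m})$ random errors. For every $c>1$ there are binary lifts of dimension $n^{1-1/c-o(1)}$ and vanishing relative distance that correct a constant fraction of random errors. In growing characteristic, a constant fraction is corrected at rates arbitrarily close to one and relative distance $O(n^{-1/m})$. We do not reach capacity, and our decoders require $m\ge4$.

\section{Preliminaries}\label{sec:prelim}
Let $p$ be a prime, $Q=p^\ell$, and $\F_q$ a subfield of $\F_Q$. Put $\Z_Q=\{0,\dots,Q-1\}$. Every function $f:\F_Q^k\to\F_Q$ has a unique expansion $\sum_{\bd\in\Z_Q^k}f_\bd\bx^\bd$, where $0^0=1$. We write $|\bd|=\sum_id_i$. The \emph{rate} of a linear space of functions on $\F_Q^k$ is its dimension divided by $Q^k$. For an integer $a\ge0$,
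\begin{equation}\label{eq:sum}
\sum_{x\in\F_Q}x^a=\begin{cases}-1,&\text{if }a>0\text{ and }Q-1\mid a,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $a\mods Q$ be $0$ if $a=0$, and otherwise the element of $\{1,\dots,Q-1\}$ congruent to $a$ modulo $Q-1$.

The base-$p$ digits of $a\in\Z_Q$ are $a^{(0)},\dots,a^{(\ell-1)}$, with superscripts read modulo $\ell$. We write $\be\le_p\bd$ if each digit of each $e_i$ is at most the corresponding digit of $d_i$. By Lucas' theorem, a space spanned by monomials is translation-invariant if and only if its set of exponents is closed downwards under $\le_p$.

\begin{definition}[Lifted code, \cite{GKS}]
Let $\cF\subseteq\{\F_Q^t\to\F_q\}$ be an $\F_q$-linear code that is invariant under the affine permutations of $\F_Q^t$. For $k\ge t$, the lift $\cL_k(\cF)$ consists of the functions $\F_Q^k\to\F_q$ whose restriction to every $t$-dimensional affine subspace lies in $\cF$.
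\end{definition}

Such a code $\cF$ is also closed under non-invertible affine maps~\cite[Appendix~A]{GKS}. Hence $f\circ\phi\in\cF$ for every $f\in\cL_k(\cF)$ and every affine map $\phi:\F_Q^t\to\F_Q^k$. The code to be decoded is $\cL_m(\cF)$, of length $n=Q^m$. Its restriction to a $k$-dimensional affine subspace lies in $\cL_k(\cF)$.

\begin{definition}[Designed distance]\label{def:delta}
Let $1\le\Delta\le Q-1$. We say that $\cF$ has \emph{designed distance} $\delta=\Delta/Q$ if $\sum_{\bx\in\F_Q^t}f(\bx)\bx^{\bu}=0$ for all $f\in\cF$ and all $\bu\in\{0,\dots,\Delta-1\}^t$. We then put
\[
h_0=\lfloor\log_p\Delta\rfloor,\qquad j=\ell-h_0 ,
\]
so that $1\le j\le\ell$ and $p^{j-1}<1/\delta$.
\end{definition}

The RS code of polynomials of degree less than $Q-\Delta$ has designed distance $\delta$. Its lift contains all such polynomials in $x_1$, so the relative distance of the lift is at most $(\Delta+1)/Q\le2\delta$. Every proper $\cF$ has designed distance $1/Q$. Indeed, the translations form a $p$-group, so they fix a nonzero word of $\cF^\perp$, and this word is constant.

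\begin{definition}[Twisted degree]
For $a\in\Z_Q$, $\bd\in\Z_Q^k$ and $0\le h\le\ell$, let
\[
\tau_h(a)=\sum_{u\ge1}a^{(h-u)}p^{-u},\qquad \deg_h(\bd)=\sum_{i=1}^k\tau_h(d_i).
\]
\end{definition}

The integer $(Q-1)\tau_h(a)$ arises from $a$ by rotating its digits, and it is congruent to $p^{\ell-h}a$ modulo $Q-1$. Thus $(Q-1)\deg_h(\bd)$ is the total degree of the reduced form of the Frobenius twist $(\bx^\bd)^{p^{\ell-h}}$. The map $\tau_h$ is a bijection from $\Z_Q$ onto $\{0,\frac1{Q-1},\dots,1\}$, with $\tau_h(0)=0$ and $\tau_h(Q-1)=1$. For any $a_1,a_2,\ldots\in\Z_Q$ we have
\begin{equation}\label{eq:subadd}
\tau_h\Big(\sum_ia_i\mods Q\Big)\le\sum_i\tau_h(a_i),
\end{equation}
because both sides are congruent modulo $1$ and, unless both vanish, the left side is the least positive number in this class. With the column sums $w_u=\sum_id_i^{(u)}$, the definition also gives $\deg_0=\deg_\ell$ and
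\begin{equation}\label{eq:rec}
p\deg_{h+1}(\bd)=\deg_h(\bd)+w_h .
\end{equation}

For uniformly random $\bd\in\Z_Q^k$, put $\Psi_k(z)=\Pr\{\deg_h(\bd)\le z\}$. This does not depend on $h$. The summands $\tau_h(d_i)$ are independent, lie in $[0,1]$, are symmetric about $1/2$, and have variance at least $1/12$. The Berry-Esseen theorem with constant $0.56$~\cite{She} puts $\Psi_k$ within $1/\sqrt k$ of a normal distribution function whose density is at most $2/\sqrt k$. Hence, for $z'\ge0$,
\begin{equation}\label{eq:BE}
\Psi_k(k/2)\ge\tfrac12,\qquad\Psi_k(z+z')-\Psi_k(z)\le\frac{2(z'+1)}{\sqrt k}.
\end{equation}

A subset of $\F_Q^k$ is \emph{$\eta$-random} if it contains each point independently with probability $\eta$. A word $y$ arises from a codeword $f$ by \emph{random errors of rate $\eta$} if $y=f$ outside an $\eta$-random set $E$. The values of $y$ on $E$ are arbitrary and may depend on $f$ and $E$.

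For a linear space $\cA$ of functions and a set $S$, let $\cl_\cA(S)$ be the set of common zeros of all functions in $\cA$ that vanish on $S$. The next lemma is a standard consequence of transitivity.

\begin{lemma}\label{lem:closure}
Let $\cA\subseteq\{\F_Q^k\to\F_Q\}$ be a translation-invariant linear space of rate $\rho>0$, and let $S$ be $\eta$-random with $\eta>0$.
\begin{enumerate}
\item $\dim\cA|_Z\ge\rho|Z|$ for every $Z\subseteq\F_Q^k$.
\item $\Pr\{\bz\in\cl_\cA(S\setminus\{\bz\})\}\le\eta/\rho$.
\item $\Pr\{\bz\notin\cl_\cA(S\setminus\{\bz\})\}\le\rho/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every translate of an information set is an information set, and on average it meets $Z$ in $\rho|Z|$ points. This proves 1). It follows that
\[
\rho\,|\cl_\cA(S)|\le\dim\cA|_{\cl_\cA(S)}=\dim\cA|_S\le|S|.
\]
Taking expectations and using translation invariance gives $\Pr\{\bz\in\cl_\cA(S)\}\le\eta/\rho$, which implies 2). The points $\bx\in S$ with $\bx\notin\cl_\cA(S\setminus\{\bx\})$ have linearly independent evaluation functionals, so there are at most $\rho Q^k$ of them. Their expected number is $\eta Q^k$ times the probability in 3).
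\end{proof}

\section{Decoding Beyond the Minimum Distance}\label{sec:main}
We first show that each monomial of a lifted code has small degree after one of $j$ consecutive Frobenius twists. Consecutive twisted degrees are related by~\eqref{eq:rec}, so a single twist can stand in for a whole block of them. This leads to a large space of error locators. We use it to recover one symbol from a subspace through that position, and then take a vote.

\begin{lemma}\label{lem:structure}
Let $\cF\subseteq\{\F_Q^t\to\F_q\}$ have designed distance $\delta$, let $f\in\cL_k(\cF)$, and suppose $f_\bd\ne0$. Then $\deg_h(\bd)<2t-1$ for some $h$ with $h_0<h\le\ell$.
\end{lemma}
\begin{proof}
Assume that $\deg_h(\bd)\ge2t-1$ for all these $h$. We will find a parity check that forces $f_\bd=0$. Indices of digit columns are read modulo $\ell$.

Put $v_u=\lfloor w_u/t\rfloor$ and $\theta_h=\sum_{u\ge1}v_{h-u}p^{-u}$. Then $p\theta_{h+1}=\theta_h+v_h$. Since $tv_u\ge w_u-(t-1)$, we have $t\theta_h\ge\deg_h(\bd)-(t-1)$, so $\theta_h\ge1$ for $h_0<h\le\ell$. Let $\nu_u=0$ for $0\le u<h_0$ and $\nu_u=p-1$ for $h_0\le u<\ell$. We claim that there are integers $c_u\ge0$, with $c_\ell=c_0$, such that
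\begin{equation}\label{eq:carry}
v_u+c_u\ge pc_{u+1}+\nu_u\qquad(0\le u<\ell).
\end{equation}
Take $c_u=\max\{\lfloor\theta_u\rfloor-1,0\}$. If $\theta_{u+1}\ge1$, then
\[
v_u+c_u-pc_{u+1}>v_u+(\theta_u-2)-p(\theta_{u+1}-1)=p-2,
\]
and the left side is an integer. If $\theta_{u+1}<1$, then $u<h_0$ and $c_{u+1}=\nu_u=0$. This proves the claim.

Now choose a solution of~\eqref{eq:carry} with minimal $\sum_uc_u$, and put $z_u=pc_{u+1}+\nu_u-c_u$. Then $z_u\le v_u$. Also $z_u\ge0$: this is clear for $\ell=1$, and for $\ell\ge2$ a negative $z_u$ would allow us to decrease $c_u$. Summation gives
\[
\sum_{u=0}^{\ell-1}z_up^u=Q-p^{h_0}+(Q-1)c_0 .
\]
As $tz_u\le w_u$, we can take $t$ disjoint groups of $z_u$ units from the digits in column $u$. This gives a decomposition $\bd=\be_0+\be_1+\dots+\be_t$ without carries in which, for $1\le i\le t$, the number $|\be_i|+p^{h_0}-1$ is a positive multiple of $Q-1$.

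Since $p^{h_0}\le\Delta$, for all $\bv_0,\dots,\bv_t\in\F_Q^k$ we have
\[
\sum_{s_1,\dots,s_t\in\F_Q}f\Big(\bv_0+\sum_{i=1}^ts_i\bv_i\Big)\prod_{i=1}^ts_i^{p^{h_0}-1}=0 .
\]
The left side is a polynomial in the entries of the $\bv_i$ with all individual degrees below $Q$, so all its coefficients vanish. By~\eqref{eq:sum}, the coefficient of $\prod_{i=0}^t\bv_i^{\be_i}$ is $(-1)^tf_\bd$ times a product of multinomial coefficients. These are nonzero modulo $p$ because there are no carries. Hence $f_\bd=0$.
\end{proof}

\begin{definition}[Locator space]\label{def:locator}
For an integer $r\ge1$, put $\lambda=(2t-1)p^{r-1}$ and
\[
H=\{h_0+1+ir:\ 0\le i<\lceil j/r\rceil\}.
\]
Let $\cA_{k,r}$ be the $\F_Q$-span of the monomials $\bx^\ba$, $\ba\in\Z_Q^k$, with $\deg_h(\ba)\le(k-\lambda)/2$ for all $h\in H$. Denote its rate by $\rho_{k,r}$.
\end{definition}

\begin{lemma}\label{lem:locator}
The space $\cA_{k,r}$ is translation-invariant, and
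\begin{equation}\label{eq:rate}
\rho_{k,r}\ge\Psi_k\Big(\frac{k-\lambda}2\Big)^{\lceil j/r\rceil}.
\end{equation}
Moreover, for all $\varphi,\psi\in\cA_{k,r}$ and $f\in\cL_k(\cF)$,
\begin{equation}\label{eq:orth}
\sum_{\bx\in\F_Q^k}\varphi(\bx)\psi(\bx)f(\bx)=0 .
\end{equation}
\end{lemma}
\begin{proof}
Each $\deg_h$ is increasing in every digit, which gives translation invariance. The digits of a uniformly random $\ba$ are independent. By Harris' inequality~\cite{Har}, the $|H|$ decreasing events defining $\cA_{k,r}$ are positively correlated, and~\eqref{eq:rate} follows.

Let $f_\bd\ne0$, let $h^*$ be the index given by Lemma~\ref{lem:structure}, and let $h$ be the largest element of $H$ not exceeding $h^*$. Then $h^*-h\le r-1$, so~\eqref{eq:rec} gives
\begin{equation}\label{eq:block}
\deg_h(\bd)\le p^{r-1}\deg_{h^*}(\bd)<\lambda .
\end{equation}
For $\bx^\ba,\bx^\bb\in\cA_{k,r}$ we obtain $\deg_h(\ba)+\deg_h(\bb)+\deg_h(\bd)<k$. Hence $\tau_h(a_i)+\tau_h(b_i)+\tau_h(d_i)<1$ for some $i$. By~\eqref{eq:subadd}, $a_i+b_i+d_i$ is not a positive multiple of $Q-1$, and by~\eqref{eq:sum}, $\bx^{\ba+\bb+\bd}$ sums to zero.
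\end{proof}

Running times count operations in $\F_Q$, given a representation of the extension field $\F_{Q^{m-k}}$.

\begin{theorem}\label{th:main}
Let $\cF\subseteq\{\F_Q^t\to\F_q\}$ have designed distance $\delta$. Let $t\le k\le m/2$, $r\ge1$ and $1\le s\le Q^{m-k}$, and suppose $0<\eta\le\rho_{k,r}/4$. There is a deterministic decoder for $\cL_m(\cF)$ that computes each output symbol from fewer than $sQ^k$ received symbols in time $O(sm^2Q^{3k})$. Under random errors of rate $\eta$, it recovers the whole codeword with probability at least $1-ne^{-s/8}$.
\end{theorem}
\begin{proof}
Identify $\F_Q^m$ with $\F_Q^k\times\F_{Q^{m-k}}$, and fix a linear injection $\iota:\F_Q^k\to\F_{Q^{m-k}}$. The subspaces $\{(\bx,\beta\iota(\bx)):\bx\in\F_Q^k\}$, for $\beta\in\F_{Q^{m-k}}$, meet pairwise only in the origin. Select $s$ of them and translate them to the position to be decoded.

Consider one of these affine subspaces, parametrized by $\F_Q^k$ with that position at $\bz$. Write $f$ and $y$ for the restrictions of the codeword and the received word, and $E'$ for the part of the error set in $\F_Q^k\setminus\{\bz\}$. Put $\cA=\cA_{k,r}$. The decoder solves the linear system
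\begin{align*}
\varphi(\bz)&=1,\\
v\,\psi(\bz)+\sum_{\bx\ne\bz}\varphi(\bx)\psi(\bx)y(\bx)&=0\quad\text{for all }\psi\in\cA
\end{align*}
in the unknowns $\varphi\in\cA$ and $v\in\F_Q$. If there is a solution, the subspace votes for its value $v$. The output is a value with the most votes.

By~\eqref{eq:orth} and $\varphi(\bz)=1$, the second line is equivalent to
\begin{equation}\label{eq:key}
(v-f(\bz))\psi(\bz)+\sum_{\bx\in E'}\varphi(\bx)\psi(\bx)\big(y(\bx)-f(\bx)\big)=0 .
\end{equation}
Suppose that $\bz\notin\cl_\cA(E')$. Then some $\varphi^*\in\cA$ vanishes on $E'$ and has $\varphi^*(\bz)=1$. The pair $(\varphi^*,f(\bz))$ solves the system. Conversely, for any solution $(\varphi,v)$, taking $\psi=\varphi^*$ in~\eqref{eq:key} gives $v=f(\bz)$. The vote is therefore correct, whatever the error values are.

By Lemma~\ref{lem:closure}, the event $\bz\in\cl_\cA(E')$ has probability at most $1/4$. These events are independent for the $s$ subspaces, because they concern disjoint sets of positions. By Hoeffding's inequality, at least half of them occur with probability at most $e^{-s/8}$. A union bound over the $n$ positions gives the claim. Each system has at most $Q^k+1$ equations and unknowns, so it can be set up and solved in time $O(m^2Q^{3k})$.
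\end{proof}

\begin{corollary}\label{cor:main}
For every $t$ there are a constant $m_0$ and a function $\gamma(m)=(2+o(1))/\log_2m$ with the following property. For all $m\ge m_0$, all $Q$ and $q$, and every $\cF\subseteq\{\F_Q^t\to\F_q\}$ of designed distance $\delta$, the code $\cL_m(\cF)$ can be decoded from random errors of any rate
\[
\eta\le\tfrac1{10}\,\delta^{\gamma(m)}
\]
with failure probability at most $1/n$, in time $n^{1+3/\log_2m}\,\mathrm{poly}(\log n)$.
\end{corollary}
\begin{proof}
Take $k=\lfloor m/\log_2m\rfloor$ and $s=\lceil16\ln n\rceil$. For large $m$ we have $s\le\sqrt n\le Q^{m-k}$. Let $r\ge1$ be the largest integer with $\lambda\le\sqrt k/\log_2k$, which exists for large $m$. By~\eqref{eq:BE},
\[
\Psi_k\Big(\frac{k-\lambda}2\Big)\ge\frac12-\frac{3\lambda}{\sqrt k}\ge\pi:=\frac12-\frac3{\log_2k},
\]
and $\pi\ge2/5$ for large $m$. Put $B=\sqrt k/((2t-1)\log_2k)$ and $\gamma(m)=\log_2(1/\pi)/\log_2B$. This function has the stated asymptotics and does not depend on the field. Maximality of $r$ gives $p^r>B$. Using~\eqref{eq:rate} and $p^{j-1}<1/\delta$,
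\[
\rho_{k,r}\ge\pi^{1+(j-1)/r}\ge\tfrac25\,(p^{j-1})^{-\gamma(m)}\ge\tfrac25\,\delta^{\gamma(m)} .
\]
Now apply Theorem~\ref{th:main}.
\end{proof}

The following partial converse of Lemma~\ref{lem:structure} is needed for the examples and in Section~\ref{sec:limits}.

\begin{lemma}\label{lem:converse}
Let $\cF$ be the RS code of degree less than $Q-p^{h_0}$ over $\F_Q$. If $\deg_h(\bd)<1-1/p$ for some $h_0<h\le\ell$, then $\bx^\bd\in\cL_m(\cF)$.
\end{lemma}
\begin{proof}
On a line, $\bx^\bd$ is a combination of powers with exponents $a=|\be|\mods Q$, where $\be\le_p\bd$. By~\eqref{eq:subadd}, $\tau_h(a)\le\deg_h(\bd)<1-1/p$. Thus $a^{(h-1)}\ne p-1$, and so $a<Q-p^{h_0}$.
\end{proof}

\begin{corollary}\label{cor:spc}
Let $\cF\subseteq\{\F_Q\to\F_p\}$ be the SPC code, whose lift has relative distance at most $2/Q$. In each of the following cases, $\cL_m(\cF)$ is decodable in polynomial time from random errors of rate $\eta$, with failure probability tending to zero.
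\begin{enumerate}
\item Fix $p$ and $m\ge m_0$, and let $Q\to\infty$. The rate tends to one, and $\eta=\frac1{10}n^{-\gamma(m)/m}$.
\item Fix $c>1$ and $p=2$, and let $m\to\infty$ with $m^c\le Q<2m^c$. The dimension is at least $n^{1-1/c-o(1)}$, and $\eta=4^{-c}/11$.
\item Fix $m\ge4$ and $\ell$, and let $p\to\infty$. The rate is at least $1-(1-1/m!)^\ell-o(1)$, and $\eta=8^{-\ell}/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\delta=1/Q$ and $j=\ell$. The parity checks have coefficients in $\F_p$, so the dimension equals that of the lift of the RS code of degree at most $Q-2$.

In 1) and 2), the value of $\eta$ comes from Corollary~\ref{cor:main}. The rate in 1) is given by~\cite[Theorem~1.3]{GKS}. For 2), the lift contains all $\binom{m+Q-2}{m}\ge((Q-2)/m)^m$ monomials of total degree at most $Q-2$.

For 3), apply Theorem~\ref{th:main} with $k=2$, $r=1$ and $s=\lceil16\ln n\rceil$. Counting pairs with $a_1+a_2\le(Q-1)/2$ gives $\Psi_2(1/2)\ge1/8$, so $\rho_{2,1}\ge8^{-\ell}$. By~\eqref{eq:rec} and Lemma~\ref{lem:converse}, $\bx^\bd$ is a codeword whenever some column sum of $\bd$ is less than $p-1-m$. For uniformly random $\bd$ these $\ell$ events are independent, and each has probability tending to $1/m!$.
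\end{proof}

\begin{remark}
The constant $m_0$ above is large, but a polynomial gain appears much earlier. Take the binary SPC code, $k=5$ and $r=1$. Starting from $c_0=2$, put $c_{u+1}=\max\{1,\lceil(c_u+w_u)/2\rceil\}$, where $w_u$ are the column sums of $\ba$. If $c_u\le2$ for all $u\le\ell$, then~\eqref{eq:rec} and $\deg_0=\deg_\ell$ give $\deg_h(\ba)\le2$ for all $h$. The numbers of digit columns leading between the states $1$ and $2$ form the matrix $M=\left(\begin{smallmatrix}6&20\\1&15\end{smallmatrix}\right)$, and $M(1.8,1)^{\mathsf T}\ge16.8\,(1.8,1)^{\mathsf T}$ entrywise. Hence $\rho_{5,1}\ge(16.8/32)^\ell/1.8\ge Q^{-0.93}/2$. For every $m\ge10$, the lift therefore corrects random errors of rate $Q^{-0.93}/8$.
\end{remark}

\section{High-Error Decoding}\label{sec:high}
When one twist serves the whole code, the linear locator equation can be replaced by interpolation of higher degree. We use the $q$-ary symmetric channel with error probability $1-\alpha$. It acts independently on the positions, keeping a symbol with probability $\alpha$ and otherwise replacing it by a uniformly random different symbol.

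\begin{theorem}\label{th:high}
There is an absolute constant $C$ for which the following holds. Let $\cF\subseteq\{\F_Q^t\to\F_q\}$ have designed distance $\delta$, and put $\lambda=(2t-1)p^{j-1}$. Suppose that
\[
C/q\le\alpha\le1,\qquad k:=\lceil C\lambda^2\alpha^{-4}\rceil\le m/2,
\]
and let $1\le s\le Q^{m-k}$. Then $\cL_m(\cF)$ can be decoded on the $q$-ary symmetric channel with error probability $1-\alpha$ in time $O(nsm^2Q^{3k}\alpha^{-3})$, with failure probability at most $nqe^{-s/8}$.
\end{theorem}
\begin{proof}
Put $h=h_0+1$ and $N=Q^k$. Let $\cP_z$ be the span of the monomials on $\F_Q^k$ with $\deg_h\le z$. It is translation-invariant and has rate $\Psi_k(z)$. By~\eqref{eq:subadd}, $\cP_z\cdot\cP_{z'}\subseteq\cP_{z+z'}$. By~\eqref{eq:block} with $r=j$, we have $\cL_k(\cF)\subseteq\cP_\lambda$.

Let $L=\lceil128/\alpha\rceil$, and let $z$ be the least number with $\Psi_k(z)\ge\alpha/16$. If $C$ is large enough, then $q-1\ge4L$ and, by~\eqref{eq:BE},
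\begin{equation}\label{eq:W}
\Psi_k(z+L\lambda)\le\frac\alpha{16}+\frac{2(L\lambda+1)}{\sqrt k}\le\frac\alpha8 .
\end{equation}
Consider the following space of polynomials in $Y$:
\[
\cR=\Big\{\sum_{i=0}^L\varphi_i(\bx)Y^i:\ \varphi_i\in\cP_{z+(L-i)\lambda}\Big\}.
\]
Its dimension is at least $(L+1)\alpha N/16\ge8N$.

Take $s$ affine subspaces through the position to be decoded, as in the proof of Theorem~\ref{th:main}. On each of them compute
\[
I=\{R\in\cR:\ R(\bx,y(\bx))=0\text{ for all }\bx\ne\bz\}.
\]
If $R(\bz,Y)$ is the zero polynomial for all $R\in I$, set $\Lambda=\emptyset$. Otherwise, let $\Lambda$ be the set of common roots in $\F_q$ of the polynomials $R(\bz,Y)$, $R\in I$. In both cases $|\Lambda|\le L$. The decoder outputs a value lying in more than half of the $s$ lists, if there is one.

For $f\in\cL_k(\cF)$ and $c\in\F_q^*$, the substitution $Y\mapsto cY+f(\bx)$ maps $\cR$ bijectively onto itself. Consequently $\Lambda(f+cy)=f(\bz)+c\Lambda(y)$, and we may assume that the zero codeword was sent. The distribution of $y$ is then invariant under multiplication by $\F_q^*$. All nonzero values are thus equally likely to lie in $\Lambda$, and each does so with probability at most $L/(q-1)\le1/4$.

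It remains to show that $\Pr\{0\in\Lambda\}\ge3/4$. The set $S$ of correct positions is $\alpha$-random. For $R\in I$, the coefficient $\varphi_0\in\cP_{z+L\lambda}$ vanishes on $S\setminus\{\bz\}$. By~\eqref{eq:W} and part 3) of Lemma~\ref{lem:closure}, with probability at least $7/8$ this forces $R(\bz,0)=0$ for all $R\in I$.

Next, let $I'\subseteq I$ consist of the $R$ that also vanish at $(\bz,y(\bz))$. Let $Z$ be the set of points at which all coefficients of all $R\in I'$ vanish. Applying part 1) of Lemma~\ref{lem:closure} to each coefficient gives
\[
\dim\cR-N\le\dim I'\le(1-|Z|/N)\dim\cR ,
\]
so $|Z|\le N/8$. The distribution of $Z$ is translation-invariant. With probability at least $7/8$ we therefore have $\bz\notin Z$, and then some $R\in I$ has $R(\bz,Y)\not\equiv0$. Together, the two events imply $0\in\Lambda$.

The $s$ lists depend on disjoint sets of positions, so they are independent. By Hoeffding's inequality, each of the $q$ values is misjudged with probability at most $e^{-s/8}$. A union bound over values and positions gives the failure probability. Each list is found by linear algebra in at most $(L+1)N$ unknowns.
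\end{proof}

\begin{remark}
For lifted RS codes we have $\lambda<1/\delta$, so $m=\Omega(\delta^{-2}\alpha^{-4})$ suffices. If $q=Q$ is prime, then $\lambda=1$ and $m=\Omega(\alpha^{-4})$ suffices for every $\delta$. For example, fix $\alpha$ and such an $m$, and let the prime $q$ grow. The $q$-ary RM code of degree $q-2$ has rate tending to $1/m!$ and relative distance $2/q$, yet it is decodable in polynomial time at error probability $1-\alpha$.
\end{remark}

\section{Limits of Error-Locating Pairs}\label{sec:limits}
The decoder of Theorem~\ref{th:main} could draw $\varphi$ and $\psi$ from two different spaces $\cA$ and $\cB$ satisfying~\eqref{eq:orth}. Its proof then needs $\bz\notin\cl_\cA(E')$ and $\bz\notin\cl_\cB(E')$. By part 3) of Lemma~\ref{lem:closure}, this is unlikely once $\eta$ is a large multiple of the smaller of the two rates. We now bound that rate.

\begin{theorem}\label{th:limit}
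Let $\cF$ be the RS code of rate $1-\delta$ over $\F_Q$, where $\delta=p^{-j}$ and $1\le j\le\ell$. Let $m\ge3$, and let $G$ be the least integer with $p^G\ge8\sqrt{m\ln m}$. Suppose that $\cA,\cB\subseteq\{\F_Q^m\to\F_Q\}$ are translation-invariant and spanned by monomials, and that $\sum_\bx\varphi(\bx)\psi(\bx)f(\bx)=0$ for all $\varphi\in\cA$, $\psi\in\cB$ and $f\in\cL_m(\cF)$. Then one of the two spaces has rate at most
\[
\Big(\frac12+\frac1m\Big)^{\lfloor j/G\rfloor-1}.
\]
For fixed $p$ and $m\to\infty$, this is at most $4\,\delta^{(2-o(1))/\log_2m}$.
\end{theorem}
\begin{proof}
Let $A$ be the exponent set of $\cA$. Let $\bar B$ be the set of tuples $(Q-1,\dots,Q-1)-\bb$ with $\bx^\bb\in\cB$. Given $\ba\in A$ and $\bar\bb\in\bar B$, let $\ba'$ be their digitwise minimum, and put $\bd=\bar\bb-\ba'$. Then $\ba'\in A$ and $\ba'+\bb+\bd=(Q-1,\dots,Q-1)$. By~\eqref{eq:sum}, $\bx^\bd\notin\cL_m(\cF)$, so Lemma~\ref{lem:converse} gives
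\begin{equation}\label{eq:far}
\deg_h(\bd)\ge1/2\qquad(\ell-j<h\le\ell).
\end{equation}
Note that $\bd$ has a zero digit wherever $\ba$ and $\bar\bb$ agree.

Put $W=\lfloor j/G\rfloor$. The claim is trivial for $W\le1$, so assume $W\ge2$. For $1\le i\le W$, let $\ba[i]\in\Omega=(\Z_p^G)^m$ consist of the digits of $\ba$ in positions $\ell-iG,\dots,\ell-(i-1)G-1$. For $i<W$ and $\omega\in\Omega$, let
\[
N_i(\omega)=\{\ba[i+1]:\ \ba\in A,\ \ba[i]=\omega\}.
\]
Call $\omega$ \emph{$i$-heavy for $A$} if $N_i(\omega)$ has density greater than $m^{-2}$ in $\Omega$. Define heaviness for $\bar B$ in the same way.

No $\omega$ is $i$-heavy for both sets. Indeed, by the bounded differences inequality~\cite{McD}, two subsets of $\Omega$ with densities $\mu_1,\mu_2>0$ contain points that differ in at most $\sum_{e=1}^2\sqrt{(m/2)\ln(1/\mu_e)}$ of the $m$ coordinates. A common heavy $\omega$ would thus give $\ba$ and $\bar\bb$ that agree in block $i$ and differ in at most $2\sqrt{m\ln m}$ coordinates of block $i+1$. For $h=\ell-(i-1)G$ we would get
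\[
\deg_h(\bd)\le2\sqrt{m\ln m}\;p^{-G}+mp^{-2G}<1/2 ,
\]
contradicting~\eqref{eq:far}. Hence the densities $\xi_i$ and $\zeta_i$ of the $i$-heavy elements for $A$ and for $\bar B$ satisfy $\xi_i+\zeta_i\le1$.

To bound the density of $A$, declare every $\omega$ to be $W$-heavy, and assign to a sequence $(\omega_1,\dots,\omega_W)$ the weight $\prod_iu_iv_i$, defined as follows. The factor $u_i$ is $1$ if $\omega_i$ is $i$-heavy, and $1/m$ otherwise. The factor $v_i$ is $1$ if $i=1$ or $\omega_{i-1}$ is $(i-1)$-heavy. Otherwise $v_i=m$ if $\omega_i\in N_{i-1}(\omega_{i-1})$, and $v_i=0$ if not.

The block sequence of every $\ba\in A$ has weight $1$. For fixed $\omega_{i-1}$, the average of $u_iv_i$ over $\omega_i$ is at most $\xi_i+1/m$ if $i<W$, and at most $1$ if $i=W$. Averaging over $\omega_W,\dots,\omega_1$ in this order shows that $A$ has density at most $\prod_{i<W}(\xi_i+1/m)$. The same argument applies to $\bar B$. The product of the two rates is therefore at most
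\[
\prod_{i<W}\Big(\xi_i+\frac1m\Big)\Big(\zeta_i+\frac1m\Big)\le\Big(\frac12+\frac1m\Big)^{2(W-1)} .
\]
The last statement follows from $W-1\ge j/G-2$ and $G\log_2p=(\frac12+o(1))\log_2m$.
\end{proof}

\begin{remark}
Theorem~\ref{th:limit} limits this method and says nothing about other decoders. We leave open whether high-rate lifts can be decoded efficiently up to capacity, and whether the binary lifts with $m=2$ admit a polynomial gain over their distance.
\end{remark}

\end{document}
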